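\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algpseudocode}

\newcommand{\LRU}{\textnormal{\textsc{Lru}}}
\newcommand{\LFU}{\textnormal{\textsc{Lfu}}}
\newcommand{\LRFU}{\textnormal{\textsc{Lrfu}}}
\newcommand{\ARC}{\textnormal{\textsc{Arc}}}
\newcommand{\CAR}{\textnormal{\textsc{Car}}}
\newcommand{\CLOCK}{\textnormal{\textsc{Clock}}}
\newcommand{\OPT}{\textnormal{\textsc{Opt}}}
\newcommand{\FIX}{\textnormal{\textsc{Fix}}}
\newcommand{\FILT}{\textnormal{\textsc{Filt}}}
\newcommand{\URC}{\textnormal{\textsc{Urc}}}
\newcommand{\DECAY}{\textnormal{\textsc{Decay}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Adaptive Cache Replacement Against the Best Partition in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

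\begin{document}
\maketitle

\begin{abstract}
The \emph{Adaptive Replacement Cache} (\ARC) splits the cache into two \LRU\ lists and tunes their sizes online, but the rule that assigns pages to lists is fixed by its designers. We determine the price of learning the assignment as well. Let $\OPT_m$ be the fewest misses of a cache of size $N$ divided into $m$ \LRU\ lists, when the partition of the pages and the list used for each eviction are chosen in hindsight. Then $\OPT_1$ is \LRU, and $\OPT_N$ is within a factor of 2 of the offline optimum. For $2\le m\le N$, with an oblivious adversary and an unbounded supply of pages, we show that the optimal randomized competitive ratio against $\OPT_m$ is
\[
\Theta(\log m+\log\log N),
\]
while the optimal deterministic ratio is $\Theta(N)$. A single algorithm, which takes exponential time, attains the randomized bound for all $m$. Its expected cost is within the same order of that of every online algorithm that knows the request source, provided that the pages fall into $m$ hidden classes in each of which more recent pages are at least as likely to be requested. \LRU\ and \ARC\ can lose a factor of $\Omega(\log N)$ on such sources. For a narrower benchmark, \LRU\ with the best fixed set of admitted pages, we give a randomized polynomial-time algorithm with a constant ratio.
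\end{abstract}

\section{Introduction}

Megiddo and Modha's \ARC\ \cite{MM03} and Bansal and Modha's \CAR\ \cite{BM04} rest on two ideas. Pages of different kinds should be kept in different lists, and the sizes of the lists should follow the workload. Consuegra, Martinez, Narasimhan, Rangaswami, Shao and Vietri \cite{CMN15} showed that, with unit learning rate, both algorithms are $O(N)$-competitive for a cache of size $N$. This is the order that Sleator and Tarjan \cite{ST85} proved for \LRU, so the comparison with the offline optimum \OPT\ reveals no benefit from adaptation. The authors of \cite{CMN15} closed by asking for an ``expected'' ratio on request sequences that come from applications.

This paper asks how well any online algorithm can carry out those two ideas. \ARC\ distinguishes pages seen once from pages seen twice. The distinction that matters in a given workload may be another one: index pages against data pages, one tenant against another, or the part of a loop that fits against the part that does not. A block cache usually sees none of these labels. We therefore measure an online algorithm against a cache that has the best possible labels and also resizes its lists perfectly.

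An \textbf{$m$-partitioned schedule} divides the pages into at most $m$ classes, once and for all. On each miss with a full cache, it picks a class and evicts the least recently used cached page of that class. Let $\OPT_m(\sigma)$ be the fewest misses of such a schedule on the request sequence $\sigma$, with all choices made offline. We will see that
\begin{equation}\label{eq:scale}
\OPT_1=\LRU \qquad\text{and}\qquad \OPT\le\OPT_m\le(1+N/m)\,\OPT .
\end{equation}
These benchmarks thus run from \LRU, which an online algorithm can match, to \OPT, against which the best randomized ratio is the harmonic number $H_N$ \cite{FKL91,MS91}. We determine the optimal ratio, up to a constant factor, everywhere in between. The online algorithm sees only the requests.

Our contributions are as follows.
\begin{enumerate}
\item We give a randomized online algorithm, the \emph{Universal Replacement Cache} (\URC), that is $O(\log m+\log\log N)$-competitive against $\OPT_m$ for all $m$ at once. The bound extends to overlapping classes, and to lists ordered by other rules given in advance, such as those of \LFU, \LRU-$K$ and \ARC. \URC\ takes time exponential in $N$.
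\item We prove a matching lower bound for $2\le m\le N$, using an unbounded supply of pages. It holds even against $m$ separate \LRU\ caches of fixed sizes. In particular, the price of not knowing a partition into two lists is $\Theta(\log\log N)$. Deterministic algorithms, including \ARC\ and \CAR, lose a factor of $\Omega(N)$.
\item We obtain an expected ratio of $O(\log m+\log\log N)$ against online algorithms that know the source, if recency predicts the next request within each of $m$ hidden classes. Neither independence nor stationarity is assumed. On such sources \LRU\ and \ARC\ can lose $\Omega(\log N)$, even for $m=2$.
\item We give a randomized polynomial-time algorithm, \DECAY, that is $42$-competitive against \LRU\ with the best set of admitted pages. So it is within a constant factor of \LRU, of the best static cache, and of an \LRU\ cache that bypasses all single-access pages.
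\end{enumerate}
Table~\ref{tab:res} lists the worst-case bounds.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Benchmark & Deterministic & Randomized & Reference\\ \hline\hline
Offline optimum & $N$ & $H_N$ & \cite{ST85,FKL91,MS91}\\ \hline
$m$ lists, variable sizes & $\Theta(N)$ & $\Theta(\log m+\log\log N)$ & Theorems \ref{thm:det}, \ref{thm:lb}, \ref{thm:urc}\\ \hline
$m$ lists, fixed sizes & $\Theta(N)$ & $\Theta(\log m+\log\log N)$ & Theorems \ref{thm:det}, \ref{thm:lb}, \ref{thm:urc}\\ \hline
\LRU\ with the best filter & $\Theta(N)$ & $\Theta(1)$ & Theorems \ref{thm:det}, \ref{thm:decay}\\ \hline
\end{tabular}
\caption{Optimal competitive ratios, for $2\le m\le N$.}
\label{tab:res}
\end{table}

Section~\ref{sec:bg} reviews earlier work and defines the benchmarks. Section~\ref{sec:lb} proves the lower bounds and Section~\ref{sec:ub} the upper bounds. Section~\ref{sec:concl} states what remains open.

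\section{Previous Work and Benchmarks}\label{sec:bg}

\paragraph*{The \ARC\ and \CAR\ algorithms.}
\ARC\ keeps two \LRU\ lists $T_1,T_2$ of cached pages and two history lists $B_1,B_2$, with at most $2N$ entries in all. A requested page goes to $T_2$ if it is on one of the four lists, and to $T_1$ otherwise. An adaptive parameter decides which of $T_1,T_2$ gives up its oldest page on a miss. \CAR\ uses clocks in place of the \LRU\ lists. Megiddo and Modha observed experimentally that \ARC\ does about as well as the best fixed parameter chosen offline. Our benchmark strengthens this kind of comparison. Zheng and Yang \cite{ZY26} recently reported that most multi-queue policies, \ARC\ among them, handle repeated scans poorly.

\paragraph*{Partitioned caches.}
Dividing a cache among known streams is a classical problem \cite{STW92}. The closest competitive result is that of Barve, Grove and Vitter \cite{BGV00}, who improved on Cao, Felten and Li \cite{CFL94}. If $m$ known processes share a cache and each correctly names its own best page to evict, they obtain the ratio $2H_{m-1}+2$. In our setting the algorithm is told neither the owner of a page nor any candidate for eviction. It also receives no predictions, in contrast to \cite{ABE22}. Fiat and Mendel \cite{FM97} compete against a different hidden structure, an undirected access graph.

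\paragraph*{Combining algorithms.}
Fiat et al.\ \cite{FKL91} showed how to compete with finitely many given paging algorithms. Blum and Burch \cite{BB00} combine $k$ algorithms with ratio $1+\epsilon$ and additive cost $O(\epsilon^{-1}N\log k)$. There are $m^n$ partitions of $n$ pages, so this method pays an extra $O(N\log m)$ for every distinct page, whereas the benchmark may pay $O(1)$. We know of no earlier ratio against $\OPT_m$ better than $H_N$, even for $m=2$.

\paragraph*{Stochastic requests.}
For a \emph{known} Markov source, efficient algorithms come within a constant factor of the best online algorithm \cite{KPR00,LPR99}; see \cite{Vak26} for the current bounds. Kumar et al.\ \cite{KLNP26} give entropy-based ratios for independent, identically distributed requests. Our sources are unknown and may change at every step.

\paragraph*{Conventions.}
We assume $N\ge4$, and logarithms are in base 2. There are infinitely many pages, caches start empty, and each page load costs 1. An algorithm $\cA$ is $r$-competitive against a benchmark $\mathcal X$ if $\E\,\cA(\sigma)\le r\,\mathcal X(\sigma)+b$ for all $\sigma$, with $b$ independent of $\sigma$. Requests do not depend on the algorithm's coins. We use the standard fact that an online algorithm can be made \emph{demand paging} at no extra cost \cite{BE98}. It then loads only the requested page, and evicts only to make room for it.

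\paragraph*{The benchmarks.}
Besides $\OPT_m$, we use two more restricted benchmarks. $\FIX_m(\sigma)$ is the fewest misses when the pages are divided into at most $m$ classes, each served by its own \LRU\ cache, with fixed positive sizes that sum to $N$. The cost of \LRU\ with the best admission filter is
\[
\FILT(\sigma)=\min_W\big(\LRU(\sigma|_W)+|\{t:\sigma_t\notin W\}|\big),
\]
where $W$ ranges over sets of pages and $\sigma|_W$ is the subsequence of requests to $W$. A bypassed request can be served with two loads, so $\OPT\le2\,\FILT$.

Given a partition, call a set of already requested pages \emph{closed} if, with each of its pages, it contains all more recently requested pages of the same class.

\begin{lemma}\label{lem:closed}
Fix a partition into at most $m$ classes. Let $C_0=\emptyset$, and let each $C_t$ be closed at time $t$, with $\sigma_t\in C_t$ and $|C_t|\le N$. Then $\OPT_m(\sigma)\le\sum_t|C_t\setminus C_{t-1}|$.
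\end{lemma}

\begin{proof}
We build a schedule. On a miss at time $t$ with a full cache, some cached page lies outside $C_t$, because $\sigma_t\in C_t$ is not cached. The oldest cached page of the same class also lies outside $C_t$, and we evict it. The number of uncached pages of $C_t$ starts at 0, rises by at most $|C_t\setminus C_{t-1}|$ at time $t$, and falls by 1 on each miss.
\end{proof}

The lemma gives $\OPT_m\le\FIX_m$. To obtain \eqref{eq:scale}, assign classes independently and uniformly at random. Whenever \OPT\ evicts a page, remove its whole class from $C$, and add each requested page to $C$. Then $C$ is closed and lies in \OPT's cache. Each eviction removes fewer than $N/m$ other pages in expectation, and each such removal causes at most one extra load.

\paragraph*{Regular sources.}
Consider a random sequence $\sigma_1,\dots,\sigma_T$ adapted to a filtration $(\cF_t)$, which may include hidden state. For $\kappa\ge1$, the source is \emph{$(m,\kappa)$-regular} if there is an $\cF_0$-measurable partition into at most $m$ classes such that
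\[
\Pr[\sigma_{t+1}=u\mid\cF_t]\le\kappa\Pr[\sigma_{t+1}=v\mid\cF_t]
\]
whenever $u$ and $v$ are in the same class, both have been requested by time $t$, and $v$ was requested more recently. Nothing is assumed about first requests, or about pages in different classes. An \emph{informed} algorithm is a demand paging algorithm whose cache at time $t$ is $\cF_t$-measurable. It may depend on the law of the source.

\section{Lower Bounds on the Competitive Ratio}\label{sec:lb}

Since $\OPT_m\le\FIX_m\le\FIX_2$ for $m\ge2$, it suffices to prove the worst-case lower bounds against caches of fixed sizes.

\subsection{Lower Bound for Deterministic Algorithms}

\begin{theorem}\label{thm:det}
Every deterministic online algorithm has ratio at least $(N+1)/2$ against $\FIX_2$, and at least $N+1$ against \FILT.
\end{theorem}

\begin{proof}
Use $N+1$ pages and make $T$ requests, each to a page that the algorithm lacks. Give one slot to the two least requested pages, and $N-1$ slots to the others. This shows $\FIX_2\le N+2T/(N+1)$. Admitting all but the least requested page shows $\FILT\le N+T/(N+1)$. Now let $T\to\infty$.
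\end{proof}

Both bounds are tight up to a constant factor, since \LRU\ is $N$-competitive against \OPT.

\subsection{Lower Bound for Randomized Algorithms}

\begin{theorem}\label{thm:lb}
Let $2\le m\le N$, and let $K$ be the largest integer with $K^K\le N$. Every randomized online algorithm has ratio at least
\[
\max\Big\{\frac{H_m-1}{2},\ \frac{H_K-1}{6}\Big\}=\Omega(\log m+\log\log N)
\]
against $\FIX_m$, and hence against $\OPT_m$.
\end{theorem}

The basic step is a block version of the usual harmonic lower bound \cite{FKL91}. Let $X$ be a set of $N$ pages. Let $G_1,\dots,G_k\subseteq X$ be disjoint \emph{blocks} of $M$ pages each, and let $Y$ be the rest of $X$. Let $F$ be a set of $M$ new pages, and let $\pi$ be a uniformly random permutation of $1,\dots,k$. A \emph{contest} among the blocks is the following request sequence.
\begin{enumerate}
\item Request $G_1,\dots,G_k$, then $Y$, then $F$.
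\item For $i=1,\dots,k-1$: make $M$ passes through $Q_i=F\cup Y\cup G_{\pi(1)}\cup\dots\cup G_{\pi(i-1)}$, and then request $G_{\pi(i)}$.
\item Request $X\setminus G_{\pi(k)}$, then $G_{\pi(k)}$.
\end{enumerate}
Each set is requested in the order of page names. We call $G_{\pi(k)}$ the \emph{winner} and the other blocks the \emph{losers}.

\begin{lemma}\label{lem:contest}
\textup{(a)} From any state, a deterministic demand paging online algorithm has at least $M(H_k-1)$ expected misses in a contest.

\textup{(b)} Suppose that \LRU\ caches of fixed sizes, one per class and of total size $N$, together hold $X$. Suppose that the winner and $F$ lie in one class, which contains no page of a loser. Then these caches miss $2M$ times and end up holding $X$.
\end{lemma}

\begin{proof}
(a) Condition on $\pi(1),\dots,\pi(i-1)$. If every pass through $Q_i$ has a miss, iteration $i$ costs at least $M$. Otherwise the algorithm holds all of $Q_i$ after the passes. Since $|Q_i|=N-(k-i)M$, it then lacks at least $M$ pages of the $k-i+1$ remaining blocks. The next block is uniform among these. In both cases iteration $i$ costs at least $M/(k-i+1)$ in expectation. Sum over $i$.

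(b) When $F$ is requested, the winner's pages are the oldest of their class, so $F$ replaces them. All later requests are hits until the winner returns. By then the pages of $F$ are the oldest of the class, and the winner replaces them.
\end{proof}

With two classes, a contest reveals that all its losers belong to the same class, so they cannot compete with one another again. It does not reveal which class that is. We exploit this by merging the losers into one larger block and entering it in a new contest.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We give arbitrarily long random sequences on which every deterministic demand paging algorithm has the stated ratio in expectation. Averaging over an algorithm's coins then proves the theorem.

For the first bound, put $m$ pages of $X$ in $m$ different classes, and put the rest of $X$ in class 1. Give each class as many slots as it has pages in $X$. Request $X$, and then run independent contests among the $m$ single pages. Put each new page in the class of that contest's winner. By Lemma~\ref{lem:contest}, a contest costs the algorithm at least $H_m-1$ and costs the fixed caches 2.

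For the second bound, we repeat the following round. Request a set $X$ of $N$ new pages. Let $r=\lfloor N/K^K\rfloor$, and choose $rK^K\ge N/2$ of these pages as singleton blocks of level 0. For $\ell=0,\dots,K-1$, divide the blocks of level $\ell$ into groups of $K$, and run an independent contest in each group. The union of the $K-1$ losers of a contest is a block of level $\ell+1$.

Level $\ell$ has $rK^{K-\ell-1}$ contests, with $M=(K-1)^\ell$. The sum of $M$ over all contests of the round is therefore
\[
V=rK^{K-1}\sum_{\ell=0}^{K-1}\Big(1-\frac1K\Big)^{\ell}
 =rK^K\Big(1-\Big(1-\frac1K\Big)^K\Big)\ge\frac N4 .
\]
By Lemma~\ref{lem:contest}(a), the round costs the algorithm at least $V(H_K-1)$ in expectation.

We now assign two classes, from the top level down. The blocks of level $K$, and the pages of $X$ that are in no block, get class 1. In each contest, the losers get the class of the block that they form. The winner and the new pages $F$ get the other class. A page in a block of level 0 gets the class of that block. A page belongs to a higher block only by losing every contest on the way, so all pages of a block have the class of the block.

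Each block of level $\ell+1$ gives rise to $K-1$ blocks of level $\ell$ in its own class and one in the other class. Hence the numbers $N_1,N_2\ge1$ of pages of $X$ in the two classes do not depend on the random choices. They are the same in every round. Two \LRU\ caches of sizes $N_1$ and $N_2$ hold $X$ after the first $N$ requests of the round, and Lemma~\ref{lem:contest}(b) applies to every contest. They pay $N+2V\le6V$ for the round.

Different rounds use different pages, so these assignments form a single partition. Finally, $K=\Theta(\log N/\log\log N)$, so $H_K-1=\Omega(\log\log N)$.
\end{proof}

\subsection{Lower Bound for \LRU\ and \ARC\ on Regular Sources}

The following coupon collector example is included for comparison with Theorem~\ref{thm:exp}.

\begin{theorem}\label{thm:lruarc}
For every $\eta>0$ there is a $(2,1)$-regular source on which the long-run miss rates of \LRU\ and of \ARC, with any learning rate, are at least $H_N/2-\eta$ times that of an informed algorithm.
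\end{theorem}

\begin{proof}
Draw requests independently. One cold page has probability $\delta$, and $N$ hot pages share the rest equally. An algorithm that evicts the cold page whenever it can has at most two misses per cold request, apart from first requests.

Consider \LRU\ after a cold request, once all pages have appeared. While exactly $k\ge1$ hot pages have not been requested again, the one uncached page is among them. So the next request to one of them is a miss with probability $1/k$. As $\delta\to0$, all hot pages return before the next cold request with probability tending to 1. Thus \LRU\ has at least $H_N-o(1)$ expected misses per cold request.

With only $N+1$ pages, \ARC\ never discards an entry of $B_2$. Once every page has been requested twice in a row, all pages stay in $T_2\cup B_2$, and \ARC\ coincides with \LRU.
\end{proof}

\section{Upper Bounds Using Potential Functions}\label{sec:ub}

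\subsection{The Generic Approach}

Both of our algorithms deterministically maintain a \emph{fractional cache}. This is a finitely supported vector $y$ with entries $y_u\in[0,1]$ and $\sum_u y_u\le N$. The following rounding lemma is known \cite{BBK99}, and we include its short proof.

\begin{lemma}\label{lem:round}
Given an online sequence of fractional caches starting from $0$, one can maintain a random cache that contains each page $u$ with probability $y_u$. The expected number of loads is at most twice the total increase of the entries.
\end{lemma}

\begin{proof}
Keep a finite distribution over caches, and process decreases before increases. To lower $y_u$ by $\delta$, remove $u$ from a $\delta$ mass of caches. To raise it by $\delta$, add $u$ to a $\delta$ mass of caches that lack it. At most $\delta$ mass now has $N+1$ pages. While such caches exist, so do caches with fewer than $N$ pages, since the mean size is at most $N$. Pair equal masses of the two kinds, and move to the smaller cache a page of the larger one that it lacks. This preserves all the probabilities and costs at most $\delta$ in total.
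\end{proof}

Call a page \emph{live} if $y_u>0$. A request raises the entry of the requested page. The algorithm then performs \emph{steps}, which lower entries, for as long as $\sum_u y_u>N$. If $N+M$ pages are live at the start of a step, we call the integer $M$ its \emph{excess}. At that moment
\begin{equation}\label{eq:excess}
0\le\sum_{u\text{ live}}(1-y_u)<M .
\end{equation}
We let the competing schedule serve each request first. A live page that is not in its cache is a \emph{hole}. There are at least $M$ holes at the start of a step.

Let $P$ be the sum of the excesses of all steps. In each analysis we bound the cost in terms of $P$, and then use the holes to bound $P$. Both algorithms repeatedly double the evicted fraction of a page, as in the primal-dual algorithm of Bansal, Buchbinder and Naor \cite{BBN12}. Throughout,
\[
D=\lceil\log N\rceil+2,\qquad\text{so that}\qquad 4N\le2^D<8N .
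\]

\subsection{Analyzing the Competitiveness of \DECAY}

\DECAY\ gives each page a counter $k_u\in\{0,\dots,D\}$, initially 0, much as generalized \CLOCK\ does \cite{Smi78}. It sets $y_u=1-2^{-k_u}$ if $k_u<D$, and $y_u=1$ if $k_u=D$.

A request to $v$ is served from the current random cache. If $v$ is absent, it is loaded temporarily and the cache is then restored, at a cost of at most 2. Next, $k_v$ is raised by 1 unless it equals $D$. A step with excess $M$ resets the counters of the $\lceil M/2\rceil$ least recently requested live pages to 0, and lowers every other positive counter by 1.

Live pages have $y_u\ge1/2$, so at most $2N$ counters are positive between requests. All entries are multiples of $2^{-D}$, so Lemma~\ref{lem:round} can be carried out with $2^D<8N$ equally likely caches. The time per request is therefore polynomial in $N$.

\begin{theorem}\label{thm:decay}
For every $\sigma$, we have $\E\,\DECAY(\sigma)\le42\,\FILT(\sigma)$ and $\E\,\DECAY(\sigma)\le(18D+6)\,\OPT(\sigma)$.
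\end{theorem}

\begin{proof}
Let $I$ be the total increase of the entries. A request to $v$ raises $y_v$ by at least $(1-y_v)/2$. So the temporary loads cost at most $4I$ in expectation, and the rounding costs at most $2I$.

A step lowers $\sum_u y_u$ by at most $3M$. Indeed, the resets account for at most $M$. Lowering a counter $k_u<D$ costs $1-y_u$, and these terms sum to less than $M$ by \eqref{eq:excess}. At most $N+1$ counters equal $D$, and lowering one of them costs at most $1/(2N)$. If $\sigma$ has $d$ distinct pages, it follows that $I\le3P+d$, and so
\begin{equation}\label{eq:decaycost}
\E\,\DECAY(\sigma)\le18P+6d .
\end{equation}

Fix the best set $W$, and let the competitor be \LRU\ run on $\sigma|_W$. Use the potential
\[
\boxed{\ \Phi=\sum_{u\notin W}k_u+|\{\text{holes in }W\}|\ }
\]
Before its steps, a request raises $\Phi$ by at most its cost to \FILT. We claim that every step lowers $\Phi$ by at least $M/2$.

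\paragraph*{Case 1: at least $M/2$ holes lie outside $W$.}
The counter of each of them falls.

\paragraph*{Case 2: at least $\lceil M/2\rceil$ holes lie in $W$.}
\LRU\ has evicted these pages, so they are older than every page in its cache. Hence the $\lceil M/2\rceil$ oldest live pages are all holes. Resetting each of them lowers $\Phi$ by at least 1.

\medskip
Thus $P\le2\,\FILT(\sigma)$. As $d\le\FILT(\sigma)$, the first bound follows from \eqref{eq:decaycost}. For the second bound, consider the sum of the counters of the pages outside \OPT's cache. It rises by at most $D$ per miss of \OPT, and falls by at least $M$ per step. So $P\le D\cdot\OPT(\sigma)$, and \eqref{eq:decaycost} applies again.
\end{proof}

\subsection{Analyzing the Competitiveness of \URC}

We prove the main upper bound for lists that need not be ordered by recency. An \emph{ordering rule} assigns to each prefix $\sigma_1,\dots,\sigma_t$ a linearly ordered set $\Lambda_t$ of pages, subject to one condition.
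\begin{quote}
(R) If $u\in\Lambda_t$ and $\sigma_{t+1}\ne u$, then $u\in\Lambda_{t+1}$, and every page below $u$ in $\Lambda_{t+1}$ was already below $u$ in $\Lambda_t$.
\end{quote}
Ordering all pages by a score satisfies (R) if the score changes only when its page is requested and never falls. Ties are broken by name. This covers \LRU, and the full-history versions of \LFU, \LRU-$K$ \cite{OOW93} and \LRFU\ \cite{LCK01}. The pages whose latest request sent them to \ARC's list $T_1$, in recency order, also satisfy (R). The same holds for $T_2$.

Fix a sequence of ordering rules $\Lambda^1,\Lambda^2,\dots$, with repetitions allowed. An \emph{$m$-list schedule} is a demand paging schedule with fixed sets of pages $S_1,\dots,S_m$, which may overlap. On a miss at time $t$ with a full cache, it picks some $c\le m$ and evicts the lowest cached page of $S_c\cap\Lambda^c_t$. If all the rules are \LRU, this includes every $m$-partitioned schedule. With the two rules for $T_1$ and $T_2$, it includes \ARC. The algorithm \URC\ is given the rules, but not $m$, the sets, or the choices of $c$.

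\begin{theorem}\label{thm:urc}
Fix the ordering rules. For every $m\ge1$, every $\sigma$ and every $m$-list schedule $\cB$ for $\sigma$,
\[
\E\,\URC(\sigma)\le(96\lambda+224)\,\cB(\sigma),\qquad\text{where }\lambda=\log(128Dm^2).
\]
In particular, with \LRU\ rules, \URC\ is $O(\log m+\log\log N)$-competitive against $\OPT_m$ for all $m$ at once.
\end{theorem}

It is natural to run the weighted majority method \cite{LW94} over whole partitions. The difficulty is that changing one's mind about a partition can move many pages. Instead, \URC\ puts weights on \emph{samples}, and each sample bets on one page at a time. When about $M$ pages must leave, a sample of a class at a rate somewhat below $1/M$ rarely contains two holes. If it contains one, that hole is usually its lowest live page. Such a sample also has a short description. Each of the roughly $\log N$ sampling rates is learned separately, and sharing the initial weight among them costs a term $\log\log N$.

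\subsubsection*{The algorithm}

Cut $\sigma$ greedily into \emph{epochs}, maximal segments with at most $2N$ distinct pages. \URC\ starts each epoch afresh with no live pages, although the rules continue to see the whole history. It names the pages of the epoch $1,\dots,2N$ in order of first request. Put
\[
\epsilon_c=\frac1{128Dc^2},\qquad q_j=\frac1{2D\,2^j},\qquad\text{and note that}\quad\sum_c\epsilon_c\le\frac1{64D}.
\]
An \emph{agent} is a triple $a=(c,j,S)$ with $1\le c\le N$, $0\le j\le D-2$ and $S\subseteq\{1,\dots,2N\}$. It starts the epoch with cash
\begin{equation}\label{eq:prior}
w_0(a)=\frac{\epsilon_c}{q_j}\,(\epsilon_cq_j)^{|S|}(1-\epsilon_cq_j)^{2N-|S|}.
\end{equation}
Agents place \emph{stakes} on live pages, and so does one further player, the \emph{house}. If $z_u$ is the total stake on a live page $u$, then $y_u=1-z_u$. To \emph{settle} a page is to return half of each agent's stake on it to that agent's cash, and to destroy the rest of the money on the page.

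On a request $\sigma_t=v$, \URC\ settles $v$ if it is live, and makes it live with no stake. A step with excess $M$ has \emph{scale} $\lceil\log M\rceil$, which is at most $D-2$ because $M\le N$. The step has three parts.
\begin{enumerate}
\item Every stake is doubled.
\item The house adds $1/(2N)$ to its stake on every live page other than $v$. Each agent $(c,j,S)$ whose $j$ is the scale of the step finds the lowest live page of $(S\setminus\{v\})\cap\Lambda^c_t$, if there is one. It stakes an $\epsilon_c$ fraction of its cash on that page.
\item Every page with $z_u\ge1$ is settled and ceases to be live.
\end{enumerate}
Since $(2^D-1)/(2N)\ge1$, the house alone ensures the following.
\begin{quote}
(H) A page is no longer live after $D$ consecutive steps that are caused by requests to other pages, unless it is requested in between.
\end{quote}
So each request causes at most $D$ steps. Afterwards $y$ is a fractional cache with $y_v=1$, and \URC\ rounds it by Lemma~\ref{lem:round}.

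\medskip
For the analysis, fix an epoch. Let $L$ be the number of misses of $\cB$ in it. Number its steps $s=1,2,\dots$, let $M_s$ be their excesses, and let $P=\sum_sM_s$.

\subsubsection*{Part 1: The cost of an epoch}

\begin{lemma}\label{lem:money}
At most $N/8+2P$ money is created in the epoch, counting the initial cash. The total increase of the entries of $y$ is at most $9N/4+4P$.
\end{lemma}

\begin{proof}
The initial cash is $\sum_{c,j}\epsilon_c/q_j\le\frac1{64D}\cdot2D\cdot2^{D-1}\le N/8$. In step $s$, the doubling creates less than $M_s$ by \eqref{eq:excess}, and the house adds at most $1\le M_s$.

An entry rises only when its page is requested. First requests in the epoch contribute at most $2N$. A request to a live page $v$ contributes $z_v$, and settling $v$ destroys at least $z_v/2$. Any other request contributes 1, and at least $1/2$ was destroyed when its page last ceased to be live. The total is thus at most $2N$ plus twice the money destroyed.
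\end{proof}

\subsubsection*{Part 2: Holes and evictions}

A hole was requested in this epoch, and $\cB$ has evicted it exactly once since its latest request. We say that the hole is \emph{due to} that eviction. Holes at a step are always counted at the start of the step.

Let $A_s$ be the set of pages that $\cB$ loads or evicts in this epoch after step $s-D$ and before step $s$. For $s\le D$, we count from the start of the epoch. By (H), if a hole at step $s$ is due to the eviction $e$, then $e$ occurred in this window. Hence
\begin{equation}\label{eq:window}
\text{every hole at step $s$ belongs to }A_s .
\end{equation}
It also follows that an eviction accounts for a hole in at most $D$ steps, so that
\begin{equation}\label{eq:crude}
P\le DL .
\end{equation}
In Parts 2 to 4 we improve on \eqref{eq:crude}, assuming $m\le N$.

Call step $s$ \emph{sparse} if $|A_s|\le DM_s$. A miss of $\cB$ contributes at most two pages to each of at most $D$ sets $A_s$. So $\sum_s|A_s|\le2DL$, and the steps that are not sparse have total excess at most $2L$.

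Call an eviction $e$ \emph{active} if some hole at a sparse step is due to it. For such an $e$, we write
\begin{itemize}
\item $u(e)$ for the evicted page, and $c(e)$ for the list that $\cB$ picked;
\item $s(e)$ for the first sparse step with a hole due to $e$, and $j(e)$ for the scale of that step;
\item $g(e)$ for the number of steps after $s(e)$, sparse or not, with a hole due to $e$.
\end{itemize}
Step $s$ has at least $M_s$ holes, so $\sum_e(1+g(e))\ge P-2L$. There are at most $L$ active evictions, and therefore
\begin{equation}\label{eq:gain}
\sum_{e\text{ active}}g(e)\ge P-3L .
\end{equation}

Let $R_{c,j}$ be the set of pages $u(e)$ of active evictions with $c(e)=c$ and $j(e)=j$. Then $R_{c,j}\subseteq S_c$ and $\sum_{c,j}|R_{c,j}|\le L$. An agent $(c,j,S)$ \emph{covers} the active eviction $e$ if
\[
c=c(e),\qquad j=j(e),\qquad S\subseteq R_{c,j},\qquad S\cap A_{s(e)}=\{u(e)\}.
\]

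\subsubsection*{Part 3: The wealth of one agent}

The \emph{wealth} of an agent is its cash plus its stakes. Let $w_1(a)$ be the wealth of $a$ at the end of the epoch, and let $n_j$ be the number of steps of scale $j$.

\begin{lemma}\label{lem:wealth}
Every agent $a=(c,j,S)$ satisfies
\[
w_1(a)\ge w_0(a)\,(1-\epsilon_c)^{n_j}\prod_{e\text{ covered by }a}\frac{\epsilon_c}{2}\,2^{g(e)} .
\]
\end{lemma}

\begin{proof}
We first show that if $a$ covers $e$, then it stakes on $u=u(e)$ in step $s=s(e)$. The page $u$ is a hole, so it is live and is not the current request. It has not been requested since $e$, so by (R) it is still in $\Lambda^c$. Suppose that a live page $u'\in S$ is below $u$. By (R), $u'$ was below $u$ at the time of $e$. Since $u'\in S_c$, it was not in the cache of $\cB$ just before the miss that caused $e$. If $\cB$ holds $u'$ at step $s$, it loaded $u'$ at that miss or later, so $u'\in A_s$. Otherwise $u'$ is a hole, and $u'\in A_s$ by \eqref{eq:window}. Both cases contradict $S\cap A_s=\{u\}$.

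Next we show that the stakes for different covered evictions do not overlap in time. Let $a$ cover $e$ and $e'$, with $s(e)\le s(e')$. Suppose that $u(e)$ is not settled between the start of step $s(e)$ and the start of step $s(e')$. Then it has stayed live and has not been requested, so at step $s(e')$ it is still a hole due to $e$. By \eqref{eq:window}, $u(e)\in S\cap A_{s(e')}=\{u(e')\}$. A hole is due to only one eviction, so $e=e'$.

All operations on the agent's money are linear, so we may follow one portion of it and ignore the rest. Begin with all the initial cash. At step $s(e)$ for a covered $e$, our portion is in cash by the previous paragraph, and we follow the $\epsilon_c$ fraction of it that is staked on $u(e)$. This stake is doubled exactly $g(e)$ times. It then either returns to cash halved or remains staked until the end of the epoch. At any other step of scale $j$ at which our portion is in cash, we follow the part that stays in cash, which is at least a $1-\epsilon_c$ fraction. Multiplying these factors proves the lemma.
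\end{proof}

\subsubsection*{Part 4: The potential function}

For $c\le m$ and nonempty $S\subseteq R_{c,j}$, define
\[
\nu(c,j,S)=q_j^{|S|-1}(1-q_j)^{|R_{c,j}|-|S|},
\]
and let $\nu=0$ for all other agents. This is $1/q_j$ times the probability of obtaining $S$ when $R_{c,j}$ is sampled at rate $q_j$. For fixed $c$ and $j$, it follows that
\begin{equation}\label{eq:nu}
\sum_S\nu(c,j,S)\le\frac1{q_j}
\qquad\text{and}\qquad
\sum_S\nu(c,j,S)\le\sum_S|S|\,\nu(c,j,S)=|R_{c,j}| .
\end{equation}
Let $e$ be active, and write $c,j,s$ for $c(e),j(e),s(e)$. The agents that cover $e$ have total $\nu$-weight $\mu(e)=(1-q_j)^{|R_{c,j}\cap A_s|-1}$. Step $s$ is sparse and $M_s\le2^j$, so $q_j|A_s|\le1/2$. Hence
\begin{equation}\label{eq:mu}
1/2\le\mu(e)\le1 .
\end{equation}

With $w(a)$ the current wealth of agent $a$, the potential is
\[
\boxed{\ \Phi=\sum_{a:\,\nu(a)>0}\nu(a)\log\frac{\nu(a)}{w(a)}\ }
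\]
Let $\Phi_0$ and $\Phi_1$ be its values at the start and at the end of the epoch.

\begin{lemma}\label{lem:main}
$P\le(12\lambda+26)L+N/3$.
\end{lemma}

\begin{proof}
We use $\log(1/\epsilon_c)\le\lambda$ for $c\le m$, and $-\log(1-x)\le2x$ for $0\le x\le1/2$.

\emph{The initial potential.} By \eqref{eq:prior}, an agent with $\nu(a)>0$ has
\[
\frac{\nu(a)}{w_0(a)}\le\epsilon_c^{-|S|-1}(1-\epsilon_cq_j)^{-2N},
\qquad\text{so}\qquad
\log\frac{\nu(a)}{w_0(a)}\le2\lambda|S|+4N\epsilon_cq_j .
\]
There are fewer than $D$ scales, so \eqref{eq:nu} gives
\begin{equation}\label{eq:phi0}
\Phi_0\le\sum_{c,j}\big(2\lambda|R_{c,j}|+4N\epsilon_c\big)\le2\lambda L+\frac N{16}.
\end{equation}

\emph{The final potential.} For all $x>0$ we have $\log x\le x/16+4$. Apply this with $x=w_1(a)/\nu(a)$. Lemma~\ref{lem:money} and \eqref{eq:nu} give
\begin{equation}\label{eq:phi1}
-\Phi_1\le\frac1{16}\sum_aw_1(a)+4\sum_a\nu(a)\le\frac N{128}+\frac P8+4L .
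\end{equation}

\emph{The drop in potential.} Take logarithms in Lemma~\ref{lem:wealth} and sum with weights $\nu$. By \eqref{eq:nu},
\[
\Phi_0-\Phi_1\ge\sum_{e\text{ active}}\mu(e)\big(g(e)-\lambda-1\big)-\sum_{c,j}\frac{2\epsilon_cn_j}{q_j}.
\]
A step $s$ of scale $j$ has $1/q_j\le4DM_s$. So the last sum is at most $\frac2{64D}\cdot4DP=P/8$. Using \eqref{eq:gain} and \eqref{eq:mu}, we obtain
\begin{equation}\label{eq:drop}
\Phi_0-\Phi_1\ge\frac{P-3L}2-(\lambda+1)L-\frac P8 .
\end{equation}
Together, \eqref{eq:phi0}, \eqref{eq:phi1} and \eqref{eq:drop} give $P/4\le(3\lambda+13/2)L+9N/128$, which implies the lemma.
\end{proof}

\paragraph*{Completing the proof of Theorem~\ref{thm:urc}.}
If $m>N$ then $D\le\lambda$, so the bound of Lemma~\ref{lem:main} follows from \eqref{eq:crude}. Thus it holds for every $m$. By Lemma~\ref{lem:money}, the entries of $y$ increase by at most $(48\lambda+104)L+4N$ in each epoch.

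If $\sigma$ has at most $N$ distinct pages, there are no steps and each page is loaded once. Otherwise $\cB(\sigma)\ge N$. Every epoch but the last has $2N$ distinct pages, and so costs $\cB$ at least $N$. The number of epochs is therefore at most $2\cB(\sigma)/N$, and the total increase of the entries is at most $(48\lambda+112)\,\cB(\sigma)$. Rounding by Lemma~\ref{lem:round} at most doubles this. \qed

\medskip
Inequality \eqref{eq:crude} holds for every demand paging schedule, so \URC\ is also $O(\log N)$-competitive against \OPT. If each of the $m$ lists may use any of $r$ given rules, we list those rules cyclically and apply the theorem with $mr$ in place of $m$.

\subsection{Analyzing the Expected Competitiveness of \URC}

\begin{theorem}\label{thm:exp}
For every $(m,\kappa)$-regular source and every informed algorithm $\cA$, we have $\E\,\OPT_m(\sigma)\le(\kappa+1)\,\E\,\cA(\sigma)$. Consequently \URC\ with \LRU\ rules, which is told nothing about the source, satisfies
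\[
\E\,\URC(\sigma)\le O\big(\kappa(\log m+\log\log N)\big)\cdot\E\,\cA(\sigma).
\]
\end{theorem}

\begin{proof}
Let $C'_t$ be the cache of $\cA$ at time $t$. Let $C_t$ be the closed set that has the same number of pages as $C'_t$ in every class. Then $\sigma_t\in C_t$.

Match each page of $C'_t\setminus C_t$ to a distinct page of $C_t\setminus C'_t$ in the same class. The latter page is the more recent of the two, so regularity gives
\[
\Pr[\sigma_{t+1}\notin C_t\mid\cF_t]\le\kappa\Pr[\sigma_{t+1}\notin C'_t\mid\cF_t].
\]
Only the class of $\sigma_{t+1}$ can gain a slot at time $t+1$. It gains at most one, and only if $\cA$ misses. Hence
\[
|C_{t+1}\setminus C_t|\le\mathbf 1[\sigma_{t+1}\notin C_t]+\mathbf 1[\sigma_{t+1}\notin C'_t].
\]
Take expectations and sum over $t$. Lemma~\ref{lem:closed} gives the first claim, and Theorem~\ref{thm:urc} then gives the second.
\end{proof}

For example, let $r$ programs with disjoint pages share the cache. Give each page $u$ a hidden popularity $f_u\in\{0\}\cup[1,\Gamma]$, where $\Gamma\ge4$. Suppose that a page that has been requested before is requested next with probability $f_u\,h(\text{age of }u)$. Here $h$ is any nonincreasing function, and it may depend on the program, the time and the past. New pages may arrive in any manner, and pages with $f_u=0$ model one-time scans.

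Put the pages with $f_u=0$ in one class, and group the others by program and by $\lfloor\log f_u\rfloor$. The source is then regular with $\kappa=2$ and $m\le r(\log\Gamma+1)+1$. So \URC\ has expected ratio $O(\log r+\log\log\Gamma+\log\log N)$ against an algorithm that knows all the popularities and all the functions $h$ as they arise.

\section{Conclusions and Future Work}\label{sec:concl}

An online cache can learn both how to divide its pages among $m\ge2$ lists and how large the lists should be. For $m\le N$ the price is a factor of $\Theta(\log m+\log\log N)$, and achieving it requires randomization. For a bounded number of lists, this is exponentially smaller than the price of competing with the offline optimum. On regular sources it gives an expected ratio of the kind asked for in \cite{CMN15}, although for a new algorithm. Theorem~\ref{thm:lruarc} shows that \ARC\ itself does not have this guarantee.

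Two questions remain open. The first is efficiency. \URC\ keeps exponentially many agents and its constants are large. \DECAY\ runs in polynomial time, but it handles only admission filters. We do not know a polynomial-time algorithm with ratio $o(\log N)$ even against $\OPT_2$. The second question concerns lists managed by \CLOCK, as in \CAR. The order of such a list depends on the misses of the hidden schedule, so Theorem~\ref{thm:urc} does not apply to it.

\section{Appendix}

The two algorithms are summarized below.

\medskip\noindent\textbf{Pseudocode:} \DECAY$(v)$
\begin{algorithmic}[1]
\State Serve $v$, loading it temporarily if it is not cached
\State $k_v\gets\min\{k_v+1,D\}$
\While{$\sum_u y_u>N$}
\State $M\gets(\text{number of live pages})-N$
\State Reset the counters of the $\lceil M/2\rceil$ least recently requested live pages
\State Lower every other positive counter by 1
\EndWhile
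\State Update the random cache by Lemma~\ref{lem:round}
\end{algorithmic}

\medskip\noindent\textbf{Pseudocode:} \URC$(v)$ at time $t$
\begin{algorithmic}[1]
\If{$v$ starts an epoch}
\State Make no page live, remove all stakes, and reset all cash by \eqref{eq:prior}
\EndIf
\State Settle $v$ if it is live, and make it live
\While{$\sum_{u\text{ live}}(1-z_u)>N$}
\State $M\gets(\text{number of live pages})-N$
\State Double every stake
\State Add a house stake of $1/(2N)$ to every live page other than $v$
\ForAll{agents $(c,\lceil\log M\rceil,S)$}
\State Stake an $\epsilon_c$ fraction of the cash on the lowest live page of $(S\setminus\{v\})\cap\Lambda_t^c$, if any
\EndFor
\State Settle every page with $z_u\ge1$, and make it not live
\EndWhile
\State Update the random cache by Lemma~\ref{lem:round}, and serve $v$
\end{algorithmic}

\end{document}
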